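\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cl}{cl}

\title{\bf Isolated calmness for convex piecewise polynomial regularizers: sharp rates and the barrier at degree four}
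\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
For linear inverse problems with a convex piecewise linear-quadratic regularizer, solution uniqueness is equivalent to isolated calmness. We determine how far this extends to finite convex regularizers that are polynomials of degree at most $d$ on finitely many polyhedra. For $d\ge3$, a data error $\delta$ moves a unique solution by $\OO(\delta^{2/(d-1)})$. This exponent is optimal and does not depend on the dimension. Hence the equivalence persists for $d=3$ and fails for $d=4$. For $d=4$, the exact rate at a unique solution is either $\delta$ or $\delta^{2/3}$. Deciding whether it is linear is coNP-complete for a convex quartic polynomial plus an analysis $\ell_1$ term. Finally, for $n\ge4$ we construct a convex piecewise quartic regularizer on $\R^n$ whose solution mapping is single-valued and isolatedly calm everywhere, yet is not locally H\"older continuous of any order above $3^{3-n}$.}

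\section{Introduction}

A linear inverse problem asks for an unknown $x_0\in\XX$ given only the data $b_0=\Phi x_0$, where $\Phi:\XX\to\YY$ is a surjective linear operator between Euclidean spaces. When $\Phi$ has a kernel, one selects a candidate by minimizing a convex regularizer $R:\XX\to\R$ over the vectors consistent with the data. Since data are rarely exact, one is led to the family of problems
\begin{equation}\label{eq:P}
P(b):\qquad \min_{x\in\XX}\quad R(x)\quad\mbox{subject to}\quad \Phi x=b,
\end{equation}
with solution sets $S(b)$. The mapping $S$ is \emph{isolatedly calm} at $b_0$ for $x_0\in S(b_0)$ \cite{DR14} if there are $\kappa>0$ and a neighborhood $U$ of $x_0$ such that
\begin{equation}\label{eq:IC}
S(b)\cap U\subset x_0+\kappa\|b-b_0\|\B\quad\mbox{for all $b$ near $b_0$}.
\end{equation}
As $S(b_0)$ is convex, this forces $S(b_0)=\{x_0\}$.

Nghia, Pham, Vo and Vu \cite[Theorem~3.8]{NPVV26} characterized \eqref{eq:IC} by the tangent cone condition
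\begin{equation}\label{eq:TC}
\Ker\Phi\cap T_{\partial R^*(\Img\Phi^*)}(x_0)=\{0\},
\end{equation}
which also governs stable recovery by Tikhonov regularization \cite{NPV25}; see \cite{NP26} for regularized least squares. For convex piecewise linear-quadratic $R$, they reduced \eqref{eq:TC} to solution uniqueness, and for $R(x)=\|Kx\|_1$ they tested it by linear programming. They also analyzed an $\ell_1/\ell_2$ problem whose solution mapping is locally single-valued but moves by the order $\|b-b_0\|^{2/3}$ along a ray. In the piecewise linear-quadratic case, the graph of $\partial R$ is a finite union of polyhedra, so Robinson's theory \cite{R81} applies. Polyhedrality likewise underlies Lipschitz estimates for solution sets in \cite{KT95,YYZ26}.

This structure is lost as soon as the pieces of $R$ have degree three, and we ask how much of the theory survives. The closest results that we know in higher degree are error bounds. A convex polynomial of degree $d$ grows at least like the $d$-th power of the distance from a unique minimizer \cite{Y09}; see also \cite[Proposition~2.3]{YLP26}. Such growth, together with local Lipschitz continuity of $R$, gives the rate $\|b-b_0\|^{1/d}$. The exponents for piecewise convex polynomials in \cite{L13} and for parametric polynomial programs in \cite{LMP15} decay exponentially with the dimension. A break between degrees three and four is known for other questions, namely attainment of the infimum over a polyhedron \cite{K19} and the complexity of local minimality \cite{AZ22,MK87}.

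\medskip
\noindent{\bf Our contributions.} Let $R$ be finite, convex, and polynomial of degree at most $d$ on each of finitely many polyhedra that cover $\XX$.
\begin{itemize}
\item If $d\ge3$ and $S(b_0)=\{x_0\}$, then
\[
S(b)\subset x_0+\kappa\|b-b_0\|^{2/(d-1)}\B\quad\mbox{for all $b$ near $b_0$}
\]
(Theorem~\ref{thm:rate}). The exponent cannot be improved, even with two unknowns and one measurement (Example~\ref{ex:sharp}). Thus three is the largest degree in which uniqueness always implies isolated calmness. In that degree, linear programming still verifies the property when the pieces are listed (Corollary~\ref{cor:cubic}).

\item For $d=4$ there are no intermediate rates. At a unique solution, either $S$ is isolatedly calm, or all solutions move by the exact order $\|b-b_0\|^{2/3}$ along some ray of data. An explicit third-order condition tells which case occurs (Theorem~\ref{thm:quartic}).

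\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test extends to $d=4$. Deciding isolated calmness at a unique solution is coNP-complete when $R$ is a convex quartic polynomial plus $\|Kx\|_1$ (Theorem~\ref{thm:hard}).

\item For $d\ge4$, the dimension-free estimate \emph{at} $b_0$ has no counterpart \emph{around} $b_0$. For $d\le3$, local single-valuedness implies local Lipschitz continuity (Proposition~\ref{prop:lip}). For $d=4$ and $\XX=\R^n$, $n\ge4$, the mapping $S$ can be single-valued and isolatedly calm everywhere while its local H\"older exponent is at most $3^{3-n}$ (Theorem~\ref{thm:around}). For fixed $d$, this exponential decay is the worst possible order (Remark~\ref{rem:upper}).
\end{itemize}

\noindent{\bf Outline of the paper.} Section~\ref{sec:prelim} describes the local structure of piecewise polynomial functions and gives three elementary lemmas. Section~\ref{sec:main} proves the results in the order listed above.

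\section{Preliminaries}\label{sec:prelim}

Throughout, $\Phi$ is surjective and $R:\XX\to\R$ is convex, hence continuous. We write $\B$ for the closed unit ball, $\cl F$ for the closure of a set $F$, and $T_P(x)=\R_+(P-x)$ for the tangent cone to a convex polyhedron $P$ at $x\in P$. The $j$-th derivative $D^jp(x)$ of a polynomial is viewed as a symmetric $j$-linear form. We use Hoffman's bound \cite{H52}: the distance from a point to the solution set of a fixed consistent system of finitely many linear inequalities is at most a constant times the largest violation at that point.

\begin{Definition}[Piecewise polynomial function]
The function $R$ is \emph{piecewise polynomial of degree at most $d$} if $\XX$ is the union of finitely many convex polyhedra $P_j$, on each of which $R$ agrees with a polynomial $p_j$ of degree at most $d$. For $d=3$ and $d=4$ we say \emph{piecewise cubic} and \emph{piecewise quartic}.
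\end{Definition}

Pieces with empty interior are redundant, and we always discard them. Convexity of $R$ then makes $\nabla^2p_j$ positive semidefinite on $P_j$. The polynomial $p_j$ need not be convex elsewhere.

A finite family of linear forms splits $\XX$ into \emph{cells}, the nonempty sets on which each form has a prescribed sign $-$, $0$ or $+$. The closures of the open cells are called \emph{chambers}. They are polyhedral cones that cover $\XX$. If a chamber $C$ meets a cell $F$, then $F\subset C$, and $T_C(z)$ is the same for all $z\in F$. We denote this cone by $T_C(F)$. For fixed $F$, the cones $T_C(F)$ with $C\supset F$ cover $\XX$.

Given a piecewise polynomial $R$ and a point $x_0$, we fix a family of forms and a number $r>0$ such that, for each chamber $C$,
\begin{equation}\label{eq:local}
R(x_0+z)-R(x_0)=p_C(z)\quad\mbox{for all } z\in C\cap r\B,
\end{equation}
with a polynomial $p_C$ of degree at most $d$. For instance, one can take the linear parts of those defining inequalities of the pieces that hold with equality at $x_0$. We put
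\[
\ell_C:=\nabla p_C(0),\qquad Q_C:=\nabla^2p_C(0),\qquad \Theta_C:=D^3p_C(0).
\]

The first lemma is the conformal decomposition familiar from sensitivity analysis in linear and integer programming \cite{CGST86}.

\begin{Lemma}\label{lem:dec}
Let $C\subset\XX$ be a polyhedral cone and let $A:\XX\to\R^m$ be linear. There is $\kappa>0$ such that every $x\in C$ can be written as $x=u+w$ with $u\in C$, $w\in C\cap\Ker A$, and $\|u\|\le\kappa\|Ax\|$.
\end{Lemma}
\begin{proof}
After splitting $C$ into finitely many cones, we may assume that $A(C)$ lies in one orthant. Let $g_1,\dots,g_q$ generate $C$, and write $x=\sum\lambda_ig_i$ with $\lambda_i\ge0$. Let $w$ collect the terms with $Ag_i=0$, and let $u$ collect the others. If $\kappa_0$ bounds the ratios $\|g_i\|/\|Ag_i\|_1$ with $Ag_i\ne0$, then $\|u\|\le\kappa_0\sum\lambda_i\|Ag_i\|_1=\kappa_0\|Ax\|_1$.
\end{proof}

\begin{Lemma}\label{lem:poly}
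For each $d$ there is $c_d>0$ with the following property. If $\varphi(s)=\sum_{j=0}^d\varphi_js^j$ is convex on $[0,1]$ and attains its minimum over $[0,1]$ at $s=1$, then $\sum_{j=1}^d|\varphi_j|\le-c_d\,\varphi'(0)$.
\end{Lemma}
\begin{proof}
We have $\varphi'(0)\le\varphi'\le0$ on $[0,1]$, and all norms on the polynomials of degree at most $d-1$ are equivalent.
\end{proof}

The last lemma is a form of \cite[Proposition~3.6]{NPVV26}. It allows us to drop $U$ from \eqref{eq:IC}.

\begin{Lemma}\label{lem:cont}
If $S(b_0)=\{x_0\}$ and $\ve>0$, then $\emptyset\ne S(b)\subset x_0+\ve\B$ for all $b$ near $b_0$.
\end{Lemma}
\begin{proof}
Let $x_b:=x_0+\Phi^*(\Phi\Phi^*)^{-1}(b-b_0)$. For $b=b_0$ we have $R(x_b+w)>R(x_b)$ whenever $w\in\Ker\Phi$ and $\|w\|=\ve/2$. By compactness, this persists for $b$ near $b_0$. Convexity then shows that $P(b)$ has solutions and that all of them lie within $\ve/2$ of $x_b$.
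\end{proof}

\section{Solution uniqueness and isolated calmness for piecewise polynomial regularizers}\label{sec:main}

We begin with the rate at a unique solution. The proof uses Lemma~\ref{lem:dec} twice. The first use shows that the part of the error seen by the Hessian is linear in the noise. The second removes that part, so that the perturbation acts on the remainder only at second order.

\begin{Theorem}[Rate at a unique solution]\label{thm:rate}
Let $R$ be convex and piecewise polynomial of degree at most $d$, where $d\ge3$, and let $S(b_0)=\{x_0\}$. There is $\kappa>0$ such that the following hold for all $b$ near $b_0$:
\begin{itemize}
\item[\bf(i)] $\|Q_C(x-x_0)\|\le\kappa\|b-b_0\|$ for each $x\in S(b)$ and each chamber $C$ containing $x-x_0$.
\item[\bf(ii)] $\emptyset\ne S(b)\subset x_0+\kappa\|b-b_0\|^{2/(d-1)}\B$.
\end{itemize}
\end{Theorem}
\begin{proof}
We may assume that $x_0=0$, $b_0=0$ and $R(0)=0$. There are finitely many chambers, so we fix one of them, $C$, and omit it from the subscripts. Let $x\in S(b)\cap C$ and $\delta:=\|b\|$. By Lemma~\ref{lem:cont}, $S(b)$ is nonempty and $\|x\|$ is as small as we wish when $\delta$ is small. The constants in $\OO(\cdot)$ do not depend on $b$ or $x$. Optimality of the origin gives
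\begin{equation}\label{eq:first}
\la\ell,w\ra\ge0\quad\mbox{for all } w\in C\cap\Ker\Phi.
\end{equation}

Consider any decomposition
\begin{equation}\label{eq:dec}
x=u+w,\qquad u\in C,\quad w\in C\cap\Ker\Phi,\quad \|u\|=\OO(\delta).
\end{equation}
The segment $[u,x]$ lies in $C\cap r\B$ and is feasible for $P(b)$. Hence $\varphi(s):=p(u+sw)$ is convex on $[0,1]$ and minimal at $s=1$. Lemma~\ref{lem:poly} yields
\begin{equation}\label{eq:coef}
\sum_{j=1}^d\frac1{j!}\big|D^jp(u)[w,\dots,w]\big|\le c_d\Delta,\qquad\mbox{where}\quad \Delta:=-\la\nabla p(u),w\ra\ge0.
\end{equation}

To prove {\bf(i)}, take \eqref{eq:dec} from Lemma~\ref{lem:dec} with $A=\Phi$. The operator $H:=\nabla^2p(u)$ is positive semidefinite, so the term $j=2$ in \eqref{eq:coef} gives
\[
\|Hw\|^2\le\|H\|\la Hw,w\ra=\OO(\Delta).
\]
Taylor's formula at $u$ reads $\ell=\nabla p(u)-Hu+\OO(\delta^2)$. Pairing it with $w$ and using \eqref{eq:first}, we obtain
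\[
\Delta\le-\la Hw,u\ra+\OO(\delta^2)\le\OO(\delta\sqrt\Delta)+\OO(\delta^2).
\]
Thus $\Delta=\OO(\delta^2)$ and $\|Hw\|=\OO(\delta)$. Since $\|Q-H\|=\OO(\delta)$, it follows that
\[
Qx=Qu+Hw+(Q-H)w=\OO(\delta).
\]

To prove {\bf(ii)}, apply Lemma~\ref{lem:dec} with $A=(\Phi,Q)$. By {\bf(i)}, this gives a new decomposition \eqref{eq:dec} that also satisfies $Qw=0$. For this decomposition,
\begin{equation}\label{eq:upper}
\Delta=-\la\ell,w\ra-\la Qu,w\ra+\OO(\delta^2\|w\|)\le\OO(\delta^2\|w\|).
\end{equation}
For each unit vector $e\in C\cap\Ker\Phi$, uniqueness shows that the polynomial $s\mapsto p(se)$ is not constant. Hence the continuous function
\[
(v,e)\mapsto\sum_{j=1}^d\frac1{j!}\big|D^jp(v)[e,\dots,e]\big|
\]
is positive when $v=0$. By compactness, it is at least some $\gamma>0$ for all such $e$ and all small $v$. As $\|w\|\le1$, the left side of \eqref{eq:coef} is at least $\gamma\|w\|^d$. Now \eqref{eq:upper} gives $\|w\|^{d-1}=\OO(\delta^2)$. Since $d\ge3$, we conclude that $\|x\|\le\|u\|+\|w\|=\OO(\delta^{2/(d-1)})$.
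\end{proof}

No rate better than linear is possible, because $\|b-b_0\|\le\|\Phi\|\|x-x_0\|$ for $x\in S(b)$. So the exponent is optimal for $d=3$. The next example, with $k=2$, shows that it is optimal for every $d\ge4$.

\begin{Example}[Sharpness of the exponent]\label{ex:sharp}
For integers $d\ge4$ and $2\le k\le d-2$, define on $\R^2$
\[
R(a,y):=4k^2\big(a^2+|a|^d\big)+|a|^k(y-1)^2+|y|^d,\qquad \Phi(a,y):=a.
\]
This function is nonnegative, of class $C^2$, and piecewise polynomial of degree $d$. With $\mu:=\max\{1,|y|\}$, its second derivatives satisfy
\[
R_{aa}\ge8k^2(1+|a|^{d-2}),\qquad R_{yy}\ge2(|a|^k+|y|^{d-2}),\qquad R_{ay}^2\le16k^2|a|^{2k-2}\mu^2.
\]
Convexity therefore follows from
\[
|a|^{2k-2}\mu^2\le(1+|a|^{d-2})(|a|^k+|y|^{d-2}).
\]
For $|y|\le1$, this holds because $|a|^{k-2}\le1+|a|^{d-2}$. For $|y|\ge1$, multiply the inequalities $|a|^k\le1+|a|^{d-2}$ and $|a|^{k-2}y^2\le|a|^k+|y|^k\le|a|^k+|y|^{d-2}$.

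The function $R(b,\cdot)$ is strictly convex and coercive. Thus $S(b)=\{(b,y_b)\}$, where $y_b\in[0,1)$ solves $d\,y^{d-1}=2|b|^k(1-y)$. Consequently $S(0)=\{0\}$ and
\[
y_b\sim(2/d)^{1/(d-1)}\,|b|^{k/(d-1)}\quad\mbox{as } b\to0.
\]
In particular, the convex polynomial $16(a^2+a^4)+a^2(y-1)^2+y^4$ has a single-valued solution mapping with exact rate $2/3$ at the origin.
\end{Example}

\begin{Remark}[Tikhonov regularization]
Under the assumptions of Theorem~\ref{thm:rate}, let $x$ minimize $\frac12\|\Phi x-b\|^2+\mu R(x)$, where $\mu>0$. Choose $v_0$ with $\Phi^*v_0\in\partial R(x_0)$. Monotonicity of $\partial R$ gives $\la b-\Phi x-\mu v_0,\Phi x-b_0\ra\ge0$, and so $\|\Phi x-b_0\|\le\|b-b_0\|+\mu\|v_0\|$. Since $x\in S(\Phi x)$, we get $\|x-x_0\|=\OO(\delta^{2/(d-1)})$ as $\delta\downarrow0$, whenever $\|b-b_0\|\le\delta$ and $\mu=\OO(\delta)$.
\end{Remark}

For $d=3$, we obtain an extension of both the equivalence and the linear programming test in \cite[Remarks~3.10 and~3.11]{NPVV26}. For a matrix $K$ with rows $K_i$, let $I:=\{i\mid K_ix_0\ne0\}$.

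\begin{Corollary}[Piecewise cubic regularizers]\label{cor:cubic}
Let $R(x)=f(x)+\|Kx\|_1$ on $\R^n$, where $f$ is convex and piecewise cubic with pieces $(P_j,p_j)$, and $K$ may be zero. Put $N_j:=\{w\mid\nabla^2p_j(x)w=0\mbox{ for all }x\in\R^n\}$. For $x_0\in S(b_0)$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $S$ is isolatedly calm at $b_0$ for $x_0$.
\item[\bf(ii)] $S(b_0)=\{x_0\}$.
\item[\bf(iii)] For each $j$ with $x_0\in P_j$, no nonzero $w\in\Ker\Phi\cap T_{P_j}(x_0)\cap N_j$ satisfies
\begin{equation}\label{eq:LP}
\la\nabla p_j(x_0),w\ra+\sum_{i\in I}\sign(K_ix_0)K_iw+\sum_{i\notin I}|K_iw|\le0.
\end{equation}
\end{itemize}
Condition {\bf(iii)} can be checked with $2n$ linear programs for each piece of $f$.
\end{Corollary}
\begin{proof}
We noted [{\bf(i)}$\Rightarrow${\bf(ii)}] in the introduction, and Theorem~\ref{thm:rate} gives the converse. If a vector $w$ violates {\bf(iii)}, then $t\mapsto R(x_0+tw)$ is affine with nonpositive slope for small $t\ge0$, so {\bf(ii)} fails.

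If {\bf(ii)} fails, there are $j$ and $w\ne0$ with $[x_0,x_0+w]\subset S(b_0)\cap P_j$. As $R$ is constant on this segment, \eqref{eq:LP} holds and the convex summand $f$ is affine there. Positive semidefiniteness gives $\nabla^2p_j(x)w=0$ on the segment. Differentiating along it, we find that the constant tensor $D^3p_j$ satisfies $D^3p_j[w,w,\cdot]=0$. Hence $\la\nabla^2p_j(x)w,w\ra$ does not depend on $x$, and so it vanishes identically. Thus $\nabla^2p_j(x)w=0$ on $P_j$. Since $P_j$ has nonempty interior, $w\in N_j$, and {\bf(iii)} fails.

Finally, $N_j$ is given by explicit linear equations because $\nabla^2p_j$ is affine. To test {\bf(iii)}, maximize and minimize each coordinate of $w$ under the stated constraints and $\|w\|_\infty\le1$.
\end{proof}

We turn to degree four. For a cell $F$, define
\begin{equation}\label{eq:G}
G_F:=\big\{u\in\cl F\ \big|\ \la\ell_C+Q_Cu,w\ra\ge0\ \mbox{ for all chambers } C\supset F \mbox{ and all } w\in\Ker\Phi\cap T_C(F)\big\}.
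\end{equation}
These are the linearized optimality conditions on $F$. It suffices to let $w$ run through finitely many generators, so $G_F$ is a convex polyhedron.

\begin{Theorem}[Only two rates in degree four]\label{thm:quartic}
Let $R$ be convex and piecewise quartic, and let $S(b_0)=\{x_0\}$. The following are equivalent:
\begin{itemize}
\item[\bf(i)] $S$ is not isolatedly calm at $b_0$ for $x_0$.
\item[\bf(ii)] There are a cell $F$ with $0\in G_F$, a chamber $C\supset F$, and vectors $u\in G_F$ and $e\in\Ker\Phi\cap\cl F$ such that
\begin{equation}\label{eq:cert}
\la\ell_C,e\ra=0,\quad Q_Ce=0,\quad \Theta_C[e,e,e]=\Theta_C[u,e,e]=0,\quad \Theta_C[u,u,e]<0.
\end{equation}
\item[\bf(iii)] There are $\beta\in\YY\setminus\{0\}$ and $\kappa_1,\kappa_2>0$ such that, for all small $s>0$,
\[
\kappa_1s^{2/3}\le\|x-x_0\|\le\kappa_2s^{2/3}\quad\mbox{for every } x\in S(b_0+s\beta).
\]
\end{itemize}
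\end{Theorem}
\begin{proof}
Assume again that $x_0=0$, $b_0=0$ and $R(0)=0$. The implication [{\bf(iii)}$\Rightarrow${\bf(i)}] follows from Lemma~\ref{lem:cont}.

To prove [{\bf(i)}$\Rightarrow${\bf(ii)}], choose $x_k\in S(b_k)$ with $0<t_k:=\|x_k\|\to0$ and $\|b_k\|=o(t_k)$. After passing to a subsequence, all $x_k$ lie in one cell $F$, and $x_k/t_k$ tends to a unit vector $e\in\Ker\Phi\cap\cl F$. Theorem~\ref{thm:rate}{\bf(i)} gives
\begin{equation}\label{eq:Qe}
Q_{C'}e=0\quad\mbox{for every chamber } C'\supset F.
\end{equation}
Describe $\cl F$ by finitely many inequalities $\la h_i,z\ra\ge0$. Let $\tau_k$ be the minimum of $t_k$ and the ratios $\la h_i,x_k\ra/\la h_i,e\ra$ with $\la h_i,e\ra>0$. Then
\[
x_k=\tau_ke+z_k,\qquad \tau_k/t_k\to1,\qquad z_k\in\cl F,\qquad \|z_k\|=o(t_k).
\]

Fix a chamber $C\supset F$ and omit it from the subscripts. For large $k$ and small $\ve>0$, both points $x_k\pm\ve e$ lie in $\cl F$ and are feasible for $P(b_k)$. Hence
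\[
0=\la\nabla p(x_k),e\ra=\la\ell,e\ra+\tfrac12\Theta[x_k,x_k,e]+\tfrac16D^4p(0)[x_k,x_k,x_k,e].
\]
Letting $k\to\infty$ gives $\la\ell,e\ra=0$, and dividing by $t_k^2$ then gives $\Theta[e,e,e]=0$. Thus $p(se)$ is a multiple of $s^4$, and uniqueness forces $D^4p(0)[e,e,e,e]>0$. It follows that $\Theta[x_k,x_k,e]\le-\gamma t_k^3$ for some $\gamma>0$ and all large $k$.

For $z\in C$ and small $s>0$, we have $0\le\la\nabla^2p(sz)e,e\ra=s\Theta[z,e,e]+\OO(s^2)$. Therefore $\sigma_k:=\Theta[z_k,e,e]\ge0$. Moreover, $\sigma_k=o(t_k)$, and for large $k$,
\begin{equation}\label{eq:neg}
\Theta[z_k,z_k,e]=\Theta[x_k,x_k,e]-2\tau_k\sigma_k\le-t_k(\gamma t_k^2+\sigma_k).
\end{equation}
For every chamber $C'\supset F$ and every $w\in\Ker\Phi\cap T_{C'}(F)$, optimality of $x_k$ and \eqref{eq:Qe} yield
\[
0\le\la\nabla p_{C'}(x_k),w\ra=\la\ell_{C'}+Q_{C'}z_k,w\ra+\OO(t_k^2\|w\|).
\]
In the limit, this shows that $0\in G_F$. So the polyhedron $\{u\in G_F\mid\Theta[u,e,e]=0\}$ is nonempty, and $z_k$ violates its finitely many constraints by $\OO(t_k^2+\sigma_k)$. By Hoffman's bound, it contains a point $u_k$ with $\|u_k-z_k\|=\OO(t_k^2+\sigma_k)$. Both $u_k$ and $z_k$ are $o(t_k)$, so \eqref{eq:neg} gives
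\[
\Theta[u_k,u_k,e]\le-t_k(\gamma t_k^2+\sigma_k)+o(t_k)(t_k^2+\sigma_k)<0
\]
for large $k$. Any such $u_k$ satisfies {\bf(ii)}.

It remains to prove [{\bf(ii)}$\Rightarrow${\bf(iii)}]. Each $w\in\Ker\Phi$ belongs to $T_{C'}(F)$ for some chamber $C'\supset F$. For $z\in F$ with $\|z\|<r$, the directional derivative of $R$ at $z$ along $w$ is $\la\nabla p_{C'}(z),w\ra$. Hence
\[
R(z+w)\ge R(z)+\la\nabla p_{C'}(z),w\ra.
\]
By continuity, this extends to $z\in\cl F$ with $\|z\|<r$. The convex set $G_F$ contains $su$ for $s\in[0,1]$. Taking $z=su$ and using \eqref{eq:G}, we find $L>0$ such that, for all small $s>0$,
\begin{equation}\label{eq:slope}
R(su+w)\ge R(su)-Ls^2\|w\|\quad\mbox{for all } w\in\Ker\Phi.
\end{equation}
On the other hand, \eqref{eq:cert} gives, for small $s,\tau\ge0$,
\[
R(su+\tau e)-R(su)=\tfrac12s^2\tau\,\Theta_C[u,u,e]+\OO\big(\tau(s+\tau)^3\big).
\]
Take $\tau=\eta s^{2/3}$ with a small fixed $\eta>0$. The right side is then at most $-cs^{8/3}$ for some $c>0$ and all small $s$. Put $\beta:=\Phi u$. Every $x\in S(s\beta)$ satisfies $R(x)\le R(su)-cs^{8/3}$, so \eqref{eq:slope} implies $\|x-su\|\ge(c/L)s^{2/3}$. This proves the lower bound in {\bf(iii)}, and it shows that $\beta\ne0$ because $S(0)=\{0\}$. The upper bound is Theorem~\ref{thm:rate}.
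\end{proof}

The gap between $2/3$ and $1$ does not persist in degree five, where Example~\ref{ex:sharp} with $k=3$ has rate $3/4$.

The last inequality in \eqref{eq:cert} asks whether a quadratic form takes a negative value on a polyhedron. We now show that this difficulty cannot be avoided. Recall that a symmetric matrix $H$ is \emph{copositive} if $\la Ha,a\ra\ge0$ for all $a\ge0$. We use two known facts. Testing a rational matrix for copositivity is coNP-complete \cite{MK87}. Feasibility of a rational system of weak linear inequalities together with one weak quadratic inequality is in NP \cite{V90}.

\begin{Theorem}[Complexity of verification in degree four]\label{thm:hard}
Let $R(x)=f(x)+\|Kx\|_1$, where $f$ is a polynomial of degree at most four and $f,K,\Phi,x_0$ have rational entries. Under the promise that $f$ is convex and $S(\Phi x_0)=\{x_0\}$, deciding whether $S$ is isolatedly calm at $\Phi x_0$ for $x_0$ is coNP-complete. It remains coNP-hard when $f$ is strictly convex and $S$ is single-valued everywhere.
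\end{Theorem}
\begin{proof}
For hardness, let $H$ be a rational symmetric $m\times m$ matrix, scaled so that its operator norm is at most one. For $x=(z,a,y)\in\R^m\times\R^m\times\R$, set $\Phi x:=z$, $Kx:=(a,y)$, and
\[
f(x):=\|a-z\|^2+\|a\|^2+(\|a\|^2+y^2)^2+y\la Ha,a\ra-\sum_{i=1}^ma_i-y.
\]
The second derivative of $f$ in a direction $(\dot z,\dot a,\dot y)$ is at least
\[
2\|\dot a-\dot z\|^2+(2+4y^2-2|y|)\|\dot a\|^2+4\|a\|^2\dot y^2-4\|a\|\|\dot a\||\dot y|
\ \ge\ 2\|\dot a-\dot z\|^2+\tfrac34\|\dot a\|^2.
\]
Thus $f$ is convex. As it has degree four on every line parallel to the $y$-axis, it is strictly convex. Since $0\in\partial R(0)$, the point $x_0=0$ is the only global minimizer of $R$. Hence $R$ is coercive and $S$ is single-valued everywhere.

Put
\[
g:=4a-2b+4(\|a\|^2+y^2)a+2yHa,\qquad g_0:=\la Ha,a\ra+4(\|a\|^2+y^2)y.
\]
The point $(b,a,y)$ solves $P(b)$ exactly when $1-g_i\in\partial|\cdot|(a_i)$ for $i=1,\dots,m$ and $1-g_0\in\partial|\cdot|(y)$. Near the origin, $g$ and $g_0$ are small, so these conditions become
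\begin{equation}\label{eq:comp}
a\ge0,\quad g\ge0,\quad \la a,g\ra=0,\qquad y\ge0,\quad g_0\ge0,\quad yg_0=0.
\end{equation}

Suppose that $H$ is copositive. Let $b^+$ be the positive part of $b$, and let $\lambda\in(0,\frac12]$ solve $2\lambda(1+\lambda^2\|b^+\|^2)=1$. For $a=\lambda b^+$ and $y=0$ we have $g=2(b^+-b)$ and $g_0\ge0$, so \eqref{eq:comp} holds. Hence $S$ is isolatedly calm at the origin.

Suppose instead that $\la Hv,v\ra<0$ for some $v\ge0$, and take $b=sv$ with $s\downarrow0$. If $S$ were isolatedly calm, we would have $(a,y)=\OO(s)$ and $g=4a-2sv+\OO(s^2)$. Then \eqref{eq:comp} would give $a=sv/2+\OO(s^2)$. Thus $g_0=s^2\la Hv,v\ra/4+\OO(s^3)<0$, which contradicts \eqref{eq:comp}. So isolated calmness is equivalent to the copositivity of $H$.

For membership in coNP, we certify condition {\bf(ii)} of Theorem~\ref{thm:quartic}, using the forms $K_i$, $i\notin I$. A cell $F$ is specified by signs $\sigma_i$, $i\notin I$. Put $\sigma_i:=\sign(K_ix_0)$ for $i\in I$, and let $Z:=\{i\mid\sigma_i=0\}$ and $\ell:=\nabla f(x_0)+K^*\sigma$. All chambers share $Q=\nabla^2f(x_0)$ and $\Theta=D^3f(x_0)$. Moreover, $\la\ell_C,w\ra=\la\ell,w\ra+\|K_Zw\|_1$ for $w\in T_C(F)$. By linear programming duality,
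\[
G_F=\{u\in\cl F\mid \ell+Qu+K_Z^*\zeta\in\Img\Phi^*\ \mbox{ for some $\zeta$ with } \|\zeta\|_\infty\le1\}.
\]
If $Qe=0$, the nonnegative function $x\mapsto\la\nabla^2f(x)e,e\ra$ vanishes at $x_0$, and so $\Theta[\cdot,e,e]=0$. Hence the requirements on $e$ reduce to $\Theta[u,u,e]<0$ and membership in the rational polyhedral cone
\[
\{e\in\cl F\mid \Phi e=0,\ Qe=0,\ \la\ell,e\ra=0\}.
\]
Since $\Theta[u,u,e]$ is linear in $e$, we may take $e$ to be a generator of this cone of polynomial bit size.

Guess $\sigma$ and $e$, check that $e$ lies in the cone, and verify $F\ne\emptyset$ and $0\in G_F$ by linear programming. A suitable vector in $G_F$ exists exactly when the system
\[
\lambda\ge1,\qquad u\in\lambda G_F,\qquad \Theta[u,u,e]\le-1
\]
is feasible. With the auxiliary variable $\lambda\zeta$, this is a linear system plus one quadratic inequality, so its feasibility is in NP.
\end{proof}

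Our final question is whether the estimates at $b_0$ extend to pairs of points around $b_0$ when $S$ is single-valued. We first record that they do up to degree three. The proof is the classical exchange argument for cone superadditive functions \cite{KMW12}. Nonnegative combinations of finitely many semidefinite matrices play a similar role in \cite{FS01}.

\begin{Proposition}\label{prop:lip}
If $R$ is convex and piecewise cubic, then $S$ is Lipschitz continuous on every convex set on which it is single-valued.
\end{Proposition}
\begin{proof}
Let $(P,p)$ be a piece, generated by finitely many points $q_i$ and directions $r_l$. Since $\nabla^2p$ is affine, its values on $P$ are nonnegative combinations of the positive semidefinite operators $\nabla^2p(q_i)$ and $\lim_{t\to\infty}t^{-1}\nabla^2p(q_1+tr_l)$. Write each of these as a sum of operators $aa^*$. Let $\mathcal A$ be the finite set of all these vectors $a$, together with the normals of the inequalities defining $P$.

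Suppose that $S(b)=\{x\}$ and $S(b')=\{x'\}$ with $x,x'\in P$. Apply Lemma~\ref{lem:dec} to a chamber of the forms $\la a,\cdot\ra$, $a\in\mathcal A$, that contains $x'-x$. We get $x'-x=u+w$ with $\Phi w=0$, $\|u\|\le\kappa\|b'-b\|$, and $\la a,u\ra\la a,w\ra\ge0$ for all $a\in\mathcal A$. Here $\kappa$ depends only on $R$ and $\Phi$. For $s,t\in[0,1]$, the value $\la a,x+su+tw\ra$ lies between $\la a,x\ra$ and $\la a,x'\ra$, so $x+su+tw\in P$. Therefore
\[
R(x')+R(x)-R(x+u)-R(x+w)=\int_0^1\!\!\int_0^1\la\nabla^2p(x+su+tw)u,w\ra\,ds\,dt\ge0.
\]
As $R(x+w)\ge R(x)$, the point $x+u$ solves $P(b')$. Hence $x'=x+u$ and $\|x'-x\|\le\kappa\|b'-b\|$.

Now let $b(t)$, $t\in[0,1]$, parametrize a segment on which $S$ is single-valued. By Lemma~\ref{lem:cont}, the sets $J_j:=\{t\mid S(b(t))\subset P_j\}$ are closed, and they cover $[0,1]$. Start from $t_0=0$. If $t_i<1$, some $J_j$ contains both $t_i$ and a larger number, and we put $t_{i+1}:=\max J_j$. No index $j$ is used twice, so we reach $1$ in finitely many steps. Summing the previous estimate over these steps completes the proof.
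\end{proof}

In degree four no H\"older exponent survives uniformly in the dimension, even when \eqref{eq:IC}, and hence \eqref{eq:TC}, holds at every solution.

\begin{Theorem}[No dimension-free rate around the reference point]\label{thm:around}
For every $n\ge4$, there are a nonnegative convex piecewise quartic function $R$ on $\R^n$ and a surjective $\Phi:\R^n\to\R^2$ such that:
\begin{itemize}
\item[\bf(i)] $S$ is single-valued on $\R^2$ and isolatedly calm at every point.
\item[\bf(ii)] With $m:=3^{n-3}$, we have $\|S(s,s^m)-S(s,0)\|\ge s$ for all small $s>0$.
\end{itemize}
In particular, $S$ is not H\"older continuous of any order above $3^{3-n}$ on any neighborhood of the origin.
\end{Theorem}
\begin{proof}
Let $N:=n-2$, write $x=(a,c,y)\in\R^N\times\R\times\R$, and abbreviate $z:=(a_N,c)$. With $\psi(y):=\max\{|y|-1,0\}^4$, define
\begin{align*}
E(z,y)&:=33\|z\|^2+3\|z\|^4+\|z\|^2y^2+\psi(y),\\
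f(x)&:=E(z,y)+\|a\|^2+\|a\|^4-\ve\Big(\sum_{i=1}^{N-1}a_i^3a_{i+1}+2c^2y\Big),\\
R(x)&:=f(x)+\max\{|a_1|,|y|\},\qquad \Phi x:=(a_1,c),
\end{align*}
where $\ve\in(0,\frac14)$ will be chosen below. The function $f$ is of class $C^2$, and $R$ is piecewise quartic.

We first verify convexity. The second derivative of $E$ in a direction $(\dot z,\dot y)$ is at least
\[
(66+12\|z\|^2+2y^2)\|\dot z\|^2+(2\|z\|^2+\psi''(y))\dot y^2-8|y|\|z\|\|\dot z\||\dot y|.
\]
If $|y|\le2$, the subtracted term is at most $64\|\dot z\|^2+\|z\|^2\dot y^2$. If $|y|\ge2$, it is at most $8\|z\|^2\|\dot z\|^2+2y^2\dot y^2$, while $\psi''(y)\ge3y^2$. In both cases, the second derivative of $E+\|a\|^2+\|a\|^4$ is at least
\[
q:=(1+\|a\|^2)\|\dot a\|^2+(1+y^2)\dot c^2+\|z\|^2\dot y^2.
\]
The second derivative of $\sum a_i^3a_{i+1}$ is $\OO(\|a\|^2\|\dot a\|^2)$, and that of $2c^2y$ is $4y\dot c^2+8c\dot c\dot y$. Both are bounded in absolute value by a constant times $q$. We fix $\ve$ so small that
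\begin{equation}\label{eq:hess}
\la\nabla^2f(x)\dot x,\dot x\ra\ge q/2\quad\mbox{for all } x,\dot x\in\R^n.
\end{equation}
Then $f-\frac14\|a\|^2$ is convex, and it vanishes at the origin together with its gradient. Hence $R$ is convex and $R\ge\frac14\|a\|^2+|y|$. So every $P(b)$ has a solution, and all of its solutions share the same $a$.

Next we describe a solution $x$ of $P(b)$ for $b=(s,c)$. Stationarity in $a_2,\dots,a_N$ reads $\theta_ia_i=\ve a_{i-1}^3$, where
\[
\theta_i=2+4\|a\|^2-3\ve a_ia_{i+1}\quad(2\le i<N),\qquad \theta_N=68+4\|a\|^2+12\|z\|^2+2y^2.
\]
All $\theta_i$ are at least $2$, and $a_1=s$. By induction,
\begin{equation}\label{eq:chain}
|a_i|\le|s|^{3^{i-1}}\ \mbox{ for all } i,\qquad\mbox{and}\qquad a_N\ne0\ \mbox{ if } s\ne0.
\end{equation}
The last coordinate of $x$ minimizes
\begin{equation}\label{eq:y}
y\mapsto\|z\|^2y^2-2\ve c^2y+\max\{|s|,|y|\}+\psi(y).
\end{equation}
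If $b=0$, it follows that $x=0$. If $b\ne0$, then $z\ne0$ by \eqref{eq:chain}, so \eqref{eq:y} is strictly convex. Thus $S$ is single-valued. For $0<\|b\|\le1$, the function \eqref{eq:y} decreases on $(-\infty,0]$ and increases on $[|s|,\infty)$, since $2\ve c^2<1$. On $[0,|s|]$ its last two terms are constant. Therefore
\begin{equation}\label{eq:yformula}
y=\min\Big\{|s|,\ \frac{\ve c^2}{a_N^2+c^2}\Big\}.
\end{equation}

Isolated calmness at $b=0$ follows from \eqref{eq:chain} and \eqref{eq:yformula}. At $b\ne0$ we have $z\ne0$, so $\nabla^2f(x)$ is positive definite by \eqref{eq:hess}. Every $Q_C$ at this point equals $\nabla^2f(x)$, and Theorem~\ref{thm:rate}{\bf(i)} gives isolated calmness. This proves {\bf(i)}.

Finally, let $0<s\le\ve/2$, and note that $m=3^{N-1}$. For $b=(s,0)$, formula \eqref{eq:yformula} gives $y=0$. For $b=(s,s^m)$, we have $|a_N|\le c$ by \eqref{eq:chain}, so \eqref{eq:yformula} gives $y=s$. This proves {\bf(ii)}.
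\end{proof}

\begin{Remark}[Exponential decay is the worst case]\label{rem:upper}
Basu and Mohammad-Nezhad \cite{BM24} proved the following. Let $g,h$ be continuous functions on a compact set $A\subset\R^k$ with $h^{-1}(0)\subset g^{-1}(0)$. If $A$ and the graphs of $g,h$ are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$, then $|g|^L\le c|h|$ on $A$ for some $c>0$ and some positive integer $L\le(8d)^{2(k+7)}$.

Let $R$ be convex and piecewise polynomial of degree at most $d$ on $\R^n$, and let $S$ be single-valued on a closed ball $V$. The set $\Sigma:=S(V)$ is compact by Lemma~\ref{lem:cont}. A point $x$ belongs to $\Sigma$ exactly when $\Phi x\in V$ and $\la\nabla p_j(x),w\ra\ge0$ for each piece $P_j\ni x$ and each generator $w$ of $\Ker\Phi\cap T_{P_j}(x)$. Only finitely many such cones occur, and linear conditions on $x$ select them. So the cited theorem applies to $A=\Sigma\times\Sigma$, $g=\|x-x'\|^2$ and $h=\|\Phi(x-x')\|^2$. It shows that $S$ is H\"older continuous on $V$ of order $(8d)^{-4n-14}$. Together with Theorem~\ref{thm:around}, this shows that for each fixed $d\ge4$, the worst local H\"older exponent of a locally single-valued $S$ is $2^{-\Theta(n)}$.
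\end{Remark}

\section{Conclusion}

For finite convex regularizers that are polynomial on finitely many polyhedra, three features of the piecewise linear-quadratic theory extend to degree three. Uniqueness implies isolated calmness, linear programming verifies it from a list of the pieces, and a single-valued solution mapping is Lipschitz continuous. In degree four the first and third statements fail, and verification is coNP-hard already for one polynomial plus an analysis $\ell_1$ term. What remains in every degree $d\ge3$ is the sharp exponent $2/(d-1)$ at a unique solution. For $d=4$ the only exact rates are $1$ and $2/3$. We have not determined the full set of rates for a fixed $d\ge5$.

\begin{thebibliography}{99}\small

\bibitem{AZ22} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Adv. Math.}, 397:108119, 2022.

\bibitem{BM24} S.~Basu and A.~Mohammad-Nezhad. Improved effective {\L}ojasiewicz inequality and applications. \emph{Forum Math. Sigma}, 12, 2024.

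\bibitem{CGST86} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34:251--264, 1986.

\bibitem{DR14} A.~L. Dontchev and R.~T. Rockafellar. \emph{Implicit Functions and Solution Mappings}. Springer, second edition, 2014.

\bibitem{FS01} A.~Forsgren and G.~Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. \emph{SIAM J. Matrix Anal. Appl.}, 23:42--56, 2001.

\bibitem{H52} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{K19} D.~Klatte. On a Frank--Wolfe type theorem in cubic optimization. \emph{Optimization}, 68:539--547, 2019.

\bibitem{KT95} D.~Klatte and G.~Thiere. Error bounds for solutions of linear equations and inequalities. \emph{Z. Oper. Res.}, 41:191--214, 1995.

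\bibitem{KMW12} Y.~Kobayashi, K.~Murota, and R.~Weismantel. Cone superadditivity of discrete convex functions. \emph{Math. Program.}, 135:25--44, 2012.

\bibitem{L13} G.~Li. Global error bounds for piecewise convex polynomials. \emph{Math. Program.}, 137:37--64, 2013.

\bibitem{LMP15} G.~Li, B.~S. Mordukhovich, and T.~S. Pham. New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors. \emph{Math. Program.}, 153:333--362, 2015.

\bibitem{MK87} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.}, 39:117--129, 1987.

\bibitem{NP26} T.~T.~A. Nghia and H.~N. Pham. Isolated calmness in regularized convex optimization. arXiv:2601.18038, 2026.

\bibitem{NPV25} T.~T.~A. Nghia, H.~N. Pham, and N.~V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.

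\bibitem{NPVV26} T.~T.~A. Nghia, H.~N. Pham, N.~V. Vo, and K.~V.~H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238, 2026.

\bibitem{R81} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14:206--214, 1981.

\bibitem{V90} S.~A. Vavasis. Quadratic programming is in NP. \emph{Inform. Process. Lett.}, 36:73--77, 1990.

\bibitem{YYZ26} P.~Yang, W.~Yao, and J.~Zhang. A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability. arXiv:2610.17105, 2026.

\bibitem{Y09} W.~H. Yang. Error bounds for convex polynomials. \emph{SIAM J. Optim.}, 19:1633--1647, 2009.

\bibitem{YLP26} M.~Yi, G.~Li, and T.~K. Pong. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997, 2026.

\end{thebibliography}
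\end{document}
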